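# THE 16/π BARRIER FOR SELF-LEARNING FROM THE MAJORITY VOTE IN LARGE COMMITTEES OF WEAK CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-learning by Zuev's accelerated perceptron is considered for $n$ independent classifiers with accuracies $p_i\ge 1/2$ and unit initial weights. The process may end in a rule which is almost always wrong. The probability of this reversal is bounded from below in terms of the error $q$ of the majority vote. If the mean accuracy tends to $1/2$, the sum $\sum(2p_i-1)^2$ grows faster than $\ln^2n$, and $q\to0$, the probability is at least $q^{16/\pi+o(1)}$, however reliable the baricentric rule may be. The exponent $16/\pi$ is shown to be best possible. If the mean accuracy is close enough to $1/2$ and $p_i\ge 1/2+c$ with $nc^3$ large enough, the probability is at least $q^{3/2}$.

## 1. Introduction

Weighted voting combines the answers $Y=(y_1,\dots,y_n)\in\{-1,1\}^n$ of $n$ classifiers into a decision $\operatorname{sgn}(W,Y)$ about the class $z\in\{-1,1\}$ of an object. Ties are resolved by a fair coin. Given $z$, the classifiers are independent, and the $i$-th is right with probability $p_i\ge1/2$. Thus $X=zY$ has independent coordinates with means $\beta_i=2p_i-1$. The vector $\beta$ is called *baricentric*. Put

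$$B=|\beta|,\qquad \bar\beta=\frac1n\sum_i\beta_i,$$

and let $\operatorname{err}(W)$ be the error probability of the rule with weights $W$. By Hoeffding's inequality,

$$\operatorname{err}(W)\le e^{-x^2/2}\quad\text{if}\quad x=(W,\beta)/|W|\ge0. \tag{1}$$

In particular, the baricentric rule errs with probability at most $e^{-B^2/2}$.

The accelerated perceptron of Zuev and Ivanov [13, 14, 15] looks for this rule without a teacher. Following Pierce [11], it treats its own decisions on a stream of independent objects as true labels:

$$W_{k+1}=W_k+\operatorname{sgn}(W_k,Y_k)\,Y_k .$$

We start it from the majority vote, as proposed in [13]. So $W_0=(t,\dots,t)$, where $t\ge1$ is fixed throughout, the main case being $t=1$. We ask how far self-learning can reduce the initial error $q=\operatorname{err}(W_0)$.

## 2. Drawbacks of the known guarantees

Theorems 2–4 of [13] say that the process stabilizes, that its possible limits in the positive orthant are nearly baricentric if $p_i\ge1/2+c$ and $nc^4$ is large compared with $\ln n$, and that a long initial vector keeps it in the orthant. (In the last statement probability $1-\varepsilon$ is evidently meant.) These results leave open:

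1. how probable a bad limit is when the initial weights are bounded;
2. whether the error, averaged over the runs of the algorithm, approaches the baricentric one.

Later work gives guarantees for related procedures which process objects in batches. Li and Yu [7] treat one round of reweighted voting, and Lu and Zhou [8] treat Lloyd's iterations. Oymak and Gulcu [9] and Frei et al. [4] study self-training on Gaussian and rotationally symmetric mixtures. These results do not give the failure probability of the sequential algorithm.

The mechanism of failure has precedents. Davisson and Schwartz [2] used random walks to study the "runaway" of a receiver which trusts its own decisions. Ben Arous, Gheissari and Jagannath [1] obtained repelling Gaussian diffusions for stochastic gradient descent near uninformative states, and Section 5 follows the same picture. Early lock-in under majority-vote training is studied in a different model in [5]. We know of no earlier lower bound in terms of $q$ for the accelerated perceptron. Our aim is to find the sharp one.

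## 3. Reversal of the committee decision

**Definition 1** *Success is the event $\mathcal S$ that $\limsup_k\operatorname{err}(W_k)\le e^{-B^2/3}$.*

**Definition 2** *Reversal is the event $\mathcal R$ that $\liminf_k\operatorname{err}(W_k)\ge1-e^{-B^2/3}$.*

By Fatou's lemma, all limit points of the mean error $\mathsf E\operatorname{err}(W_k)$ lie between

$$(1-e^{-B^2/3})\Pr(\mathcal R)\quad\text{and}\quad 1-\Pr(\mathcal S)+e^{-B^2/3}. \tag{2}$$

Let $\Phi$ be the standard normal distribution function, and put

$$r=t\bar\beta\sqrt n,\qquad h=B^2/\sqrt n,\qquad \kappa=rh=t\bar\beta B^2 .$$

Limits refer to sequences of committees with $n\to\infty$.

**Theorem 1** *If $B/\ln n\to\infty$, $\bar\beta\to0$ and $q\to0$, then*

$$\Pr(\mathcal R)\ge q^{16t^2/\pi+o(1)}.$$

**Theorem 2** *Let $B/\ln n\to\infty$, $h\to0$ and $\kappa\to0$. If $q\to0$, then both $\Pr(\mathcal R)$ and $1-\Pr(\mathcal S)$ equal $q^{16t^2/\pi+o(1)}$. If $q\to\Phi(-\rho)$, where $0\le\rho<\infty$, then both tend to $\Phi(-4t\rho/\sqrt\pi)$.*

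**Theorem 3** *There is $\delta_0=\delta_0(t)>0$ such that every committee with $\bar\beta\le\delta_0$ and $\kappa\ge1/\delta_0$ satisfies*

$$\Pr(\mathcal R)\ge e^{-3r^2/4}\ge q^{3t^2/2}.$$

Under the assumptions of Theorem 1, self-learning from unit weights therefore multiplies the exponent of the mean error by at most $16/\pi\approx5.09$. If $p_i\ge1/2+c$, then $\kappa\ge8nc^3$. So in the range considered in [13] the factor is at most $3/2+o(1)$, provided that $\bar\beta\le\delta_0$. Positive weights have error at most $1/2$, so the same lower bounds hold for the probability of leaving the positive orthant.

Here are three examples with $t=1$.

1. Let $\lfloor n^{3/4}\rfloor$ classifiers have $\beta_i=n^{-1/5}$ and the others $\beta_i=0$. The error exponents are asymptotically $n^{0.1}/2$ for the majority vote and, by (2) and Theorem 2, $8n^{0.1}/\pi$ after self-learning. For the baricentric rule the exponent is at least $(1-o(1))n^{0.35}/2$.
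2. Replace $n^{-1/5}$ by $n^{-1/4}$. The majority error tends to about 15.9% and the baricentric error to zero. In the limit, about 1.2% of the runs end in reversal.
3. Fix a small $c>0$. Let $\lceil cn\rceil$ classifiers have $p_i=3/4$ and the others $p_i=1/2+c$. For large $n$ the baricentric error is at most $e^{-cn/8}$, while the mean error after self-learning is at least $e^{-5c^2n}$.

## 4. Reduction to a random walk

Below $C$ and $c_0$ denote positive absolute constants, which may change from line to line. We write $\mathsf E_k$ for expectation given the first $k$ steps, and put

$$\varepsilon_k=\operatorname{sgn}(W_k,X_k),\quad \theta_k=\mathsf E_k\varepsilon_k,\quad w_k=W_k/|W_k|,\quad x_k=(w_k,\beta).$$

Then $W_{k+1}=W_k+\varepsilon_kX_k$, and $\varepsilon_k=-1$ means a wrong decision. Let

$$\Theta(x)=2\Phi(x)-1,\qquad m=\Theta'(0)=\sqrt{2/\pi},\qquad \Sigma=\operatorname{diag}(1-\beta_i^2).$$

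Call a martingale $M_k=\sum_{j<k}(\xi_j-\mathsf E_j\xi_j)$ *standard* if the conditional probability of $|\xi_j|>y$ is always at most $2e^{-y^2/2}$. This holds if $|\xi_j|\le1$. It also holds if $|\xi_j|\le|(v_j,X_j-\beta)|$, where $v_j$ is determined by the past and $|v_j|\le1$. For a standard martingale, $\exp(\lambda M_k-C\lambda^2k)$ is a supermartingale. Hence, for $\Lambda,a,b>0$,

$$\Pr\{|M_k|>\Lambda\sqrt k\}\le2e^{-c_0\Lambda^2},\qquad \Pr\{\exists k:\ |M_k|>a+bk\}\le2e^{-c_0ab}. \tag{3}$$

Also $M_k/k\to0$ almost surely.

We have $|W_{k+1}|^2=|W_k|^2+2|(W_k,X_k)|+n\le(|W_k|+|(w_k,X_k)|)^2+n$. Induction gives

$$\sqrt{|W_0|^2+kn}\le|W_k|\le\sqrt{|W_0|^2+kn}+k(B+1)+M^\circ_k, \tag{4}$$

where $M^\circ$ is the standard martingale with $\xi_j=|(w_j,X_j-\beta)|$. The same holds when the process is restarted at any time.

**Lemma 1** *Let $B\ge20$. If $x_k\ge40$ at a stopping time $k\ge h^{-2}$, the conditional probability of success is at least*

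$$1-6\exp\big(-c_0|(W_k,\beta)|/B^2\big)\ge1-6e^{-c_0/h^2}.$$

*If $x_k\le-40$ instead, the same holds for reversal.*

*Proof.* The dynamics is symmetric under $W\mapsto-W$, so let $x_k\ge40$. Put $A=(W_k,\beta)$ and $G_j=A+jB^2$. By (4), $A/40\ge|W_k|\ge n/B^2$. Hence $A/B^2\ge h^{-2}$ and $\sqrt{jn}\le G_j/12$.

From time $k$ on, consider the compensated sums of $B^2\varepsilon$, of $\varepsilon(X-\beta,\beta)$ and of $|(w,X-\beta)|$. By (3), with the stated probability all three are at most $G_j/100$ in modulus after $j$ steps, for every $j$. On this event (4) gives $|W_{k+j}|\le G_j/6$.

While $x\ge4$, the drift of $(W,\beta)$ is at least $(1-2e^{-8})B^2-B\ge0.9B^2$, by (1). Induction gives $(W_{k+j},\beta)\ge0.88G_j$ and $x_{k+j}\ge4$ for all $j$. Since the martingales are $o(j)$, we get $\liminf x_j\ge0.9B^2/(B+1)\ge6B/7$. Now apply (1). ∎

**Lemma 2** *Let $B\ge1$ and $|w|=1$. Put $x=(w,\beta)$, $\delta=B\|w\|_\infty$ and $\varepsilon=\operatorname{sgn}(w,X)$.*

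*(a) $|\mathsf E\varepsilon-\Theta(x)|\le C\delta$.*

*(b) For every $\gamma>0$ there is $c_\gamma>0$ such that $\delta\le c_\gamma$ implies $\operatorname{err}(w)\ge c_\gamma e^{-(1+\gamma)x_+^2/2}$.*

*(c) $\mathsf E[\varepsilon(X-\beta)]=\alpha\Sigma w+v$, where $|\alpha|\le2$ and $|v|\le C\delta$.*

*Proof.* Since $|\mathsf E[\varepsilon(X-\beta)]|\le1$, we may assume $\delta\le1/4$. The variance of $S=(w,X)$ lies in $[1-\delta^2,1]$, and (a) follows from the Berry–Esseen inequality [10].

Kolmogorov's lower bound [6, Lemma 8.1] concerns a sum of independent centred variables, bounded by $a$, with total variance 1. It says that the sum exceeds $y$ with probability at least $e^{-(1+\gamma)y^2/2}$, provided that $y$ is large and $ay$ is small in terms of $\gamma$. As $|x|\,\|w\|_\infty\le\delta$, this proves (b) for large $x$. For the other $x$ use (a).

For (c), let $\alpha\Sigma w$ be the orthogonal projection on $\Sigma w$. Then $|\alpha|\le2$, because $|\Sigma w|\ge(\Sigma w,w)\ge1/2$. It remains to show that $|\mathsf E\varepsilon Z|\le C\delta$ for $Z=(e,X-\beta)$, where $e\perp\Sigma w$ is a unit vector.

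Let $|u|\le1/\delta$, $\sigma_j^2=1-\beta_j^2$ and $\varphi_j=\cos uw_j+\mathrm i\beta_j\sin uw_j$. Since $|\varphi_j|^2\le\exp(-\sigma_j^2u^2w_j^2/2)$, a product of all but at most two of the $\varphi_j$ has modulus at most $e^{-u^2/5}$. Also $\mathsf E(X_j-\beta_j)e^{\mathrm iuw_jX_j}=\mathrm i\sigma_j^2\sin uw_j$, where $j$ now indexes coordinates. By orthogonality,

$$\mathsf EZe^{\mathrm iuS}=\mathrm i\sum_je_j\sigma_j^2(\sin uw_j-uw_j\varphi_j)\prod_{l\ne j}\varphi_l .$$

The bracket is at most $2u^2w_j^2$ in modulus. Expanding $Z^2$ as well, we obtain

$$|\mathsf EZe^{\mathrm iuS}|\le2\delta u^2e^{-u^2/5},\qquad |\mathsf E(1+Z^2)e^{\mathrm iuS}|\le(2+u^2)e^{-u^2/5}.$$

Esseen's concentration inequality [10] bounds the mass that a finite measure $\nu$ gives to an interval of length $\delta$ by $C\delta\int_{|u|\le1/\delta}|\hat\nu|$. Hence $\mathsf E[1+Z^2;\,|S|\le y\delta]\le C(1+y)\delta$ for $y\ge0$.

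Take an independent variable $\zeta$ with density proportional to $y^{-4}\sin^4(y/4)$. It has a finite first moment, and its characteristic function vanishes outside $[-1,1]$. By the last bound, replacing $\varepsilon$ with $\operatorname{sgn}(S+\delta\zeta)$ changes $\mathsf E\varepsilon Z$ by at most $C\delta$. By Fourier inversion,

$$|\mathsf EZ\operatorname{sgn}(S+\delta\zeta)|\le\frac1\pi\int_{|u|\le1/\delta}|\mathsf EZe^{\mathrm iuS}|\,\frac{du}{|u|}\le C\delta .\qquad∎$$

We now show that the early stage of self-learning is governed by the balance of right and wrong decisions. Put

$$N=r/h,\qquad s_k=N+\sum_{j<k}\varepsilon_j,\qquad s_k^*=\max_{j\le k}|s_j|,$$

$$\bar r=\max(r,1),\qquad l_k=\sqrt{k+t^2},\qquad a_k=h/l_k,\qquad K=\lfloor10^6h^{-2}\ln^2n\rfloor .$$

Note that $N=t\sum\beta_i/\sum\beta_i^2\ge1$. A probability is called *negligible* if it is at most $e^{-\omega\bar r^2}$ with $\omega\to\infty$.

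**Lemma 3** *Let $B/\ln n\to\infty$ and $h\bar r=O(1)$. There is a deterministic sequence $\eta\to0$ such that, outside an event of negligible probability, for all $k\le K$,*

$$|x_k-a_ks_k|+|\theta_k-\Theta(a_ks_k)|\le\eta\,(a_ks_k^*+h\bar r). \tag{5}$$

*Proof.* Let $D_k=\sum_{j<k}\varepsilon_j(X_j-\beta)$. Then

$$W_k=W_0+(s_k-N)\beta+D_k,\qquad (W_k,\beta)=B^2s_k+(D_k,\beta). \tag{6}$$

By Lemma 2(c), $D_k=\sum_{j<k}(\alpha_j\Sigma w_j+v_j)+\tilde D_k$, where $\tilde D$ is a martingale. Introduce the seminorm

$$\|V\|_*=\sup_{l\ge0}2^{-l}|(V,\Sigma^l\beta)|,$$

the supremum being over integers. It satisfies $\|\Sigma V\|_*\le2\|V\|_*$ and $\|V\|_*\le B|V|$.

Put $\Lambda=\bar r\sqrt B$. The assumptions give $B\sqrt{K/n}\to0$ and $\Lambda=o(\sqrt n)$. By (3), except with the negligible probability $Cn^2e^{-c_0\Lambda^2}$, for all $k\le K$,

$$\|\tilde D_k\|_\infty\le\Lambda\sqrt k,\qquad\|\tilde D_k\|_*\le B\Lambda\sqrt k,\qquad|M_k^\circ|\le\Lambda\sqrt k .$$

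Assume these bounds. By (4), $l_k\sqrt n\le|W_k|\le(1+o(1))l_k\sqrt n$. In particular,

$$\sum_{j<K}|W_j|^{-1}\le2\sqrt{K/n}=o(1/B). \tag{7}$$

Let $H_k=s_k^*+\Lambda l_k$, which is nondecreasing. By (6),

$$\|W_k\|_\infty\le2H_k+CB\sum_{j<k}\frac{\|W_j\|_\infty}{|W_j|}.$$

So (7) and induction give $\|W_k\|_\infty\le3H_k$. Since $\|W_0+(s_j-N)\beta\|_*\le3B^2s_j^*$, we also have

$$\|D_k\|_*\le BH_k+C\sum_{j<k}\frac{B^2H_k+\|D_j\|_*}{|W_j|}.$$

In the same way, $\|D_k\|_*\le2BH_k$. Consequently both $B\|w_k\|_\infty$ and $|(D_k,\beta)|/|W_k|$ are at most

$$\frac{3BH_k}{l_k\sqrt n}=\frac{3a_ks_k^*}{B}+\frac{3h\bar r}{\sqrt B}.$$

Finally, $B^2s_k/|W_k|=(1+o(1))a_ks_k$. Now (6) and Lemma 2(a) give (5). ∎

For the majority vote, $\delta=B/\sqrt n\le\bar\beta^{1/2}$. So if $\bar\beta\to0$ and $B\ge1$, then (1) and Lemma 2 give

$$q=\Phi(-r/t)+o(1),\qquad\text{and}\qquad q=e^{-(1+o(1))r^2/(2t^2)}\ \text{ if } r\to\infty. \tag{8}$$

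## 5. The case of small κ

*Proof of Theorem 2.* Here $h\bar r\to0$ and $\bar\beta\to0$. By (8), either $r\to\infty$ or $r\to t\rho$.

From the first step at which (5) fails, continue $s_k$ as an auxiliary $\pm1$ walk with $\theta_k=\Theta(a_ks_k)$. Then the bound on $\theta_k$ in (5) always holds. Up to time $K$, the walk is changed only with negligible probability.

Fix $A\ge1$, $\gamma\in(0,1)$, and then a large $T$. Put

$$\bar N=\bar r/h,\quad k_1=\lceil T/h^2\rceil,\quad M_k=\sum_{j<k}(\varepsilon_j-\theta_j),\quad\mu_k=A\bar N(1+h^2k).$$

By (3), the event $F$ that $|M_k|\le\mu_k$ for all $k$ has probability at least $1-2e^{-c_0A^2\bar r^2}$.

*The linear stage.* For large $n$ we have $|\theta_k|\le a_ks_k^*+h\bar r$ and $\sum_{k<k_1}a_k\le3\sqrt T$. Suppose that $k\le k_1$ and that $|M_j|\le\mu_j$ for $j\le k$. Gronwall's inequality gives

$$s_k^*\le C_{A,T}\bar N. \tag{9}$$

For every fixed $\tau>0$, it follows that $a_ks_k^*$ and $\theta_k$ are uniformly $o(1)$ for such $k\ge\tau/h^2$. Thus on $F$

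$$\sum_{k<k_1}|\theta_k-ma_ks_k|=o(\bar N).$$

Indeed, the terms with $k\ge\tau/h^2$ contribute $o(\bar N)$, the others contribute $O(\sqrt\tau\bar N)$, and $\tau$ is arbitrarily small.

Let $g_k=\prod_{j<k}(1+ma_j)$. Uniformly for $k\le k_1$, we have $g_k=(1+o(1))e^{2mh\sqrt k}$. Summing the increments of $s_k/g_k$, we obtain on $F$

$$\frac{hs_{k_1}}{g_{k_1}}=r+\Xi+o(\bar r),\qquad\Xi=h\sum_{k<k_1}\frac{\varepsilon_k-\theta_k}{g_{k+1}}. \tag{10}$$

In $\Xi$, replace the numerators by independent fair signs from the first $k$ with $|M_k|>\mu_k$ onwards. This changes nothing on $F$. Observe that

$$h^2\sum_{k<k_1}g_{k+1}^{-2}\to V_T=\int_0^Te^{-4m\sqrt\tau}\,d\tau,\qquad V_\infty=\frac1{8m^2}=\frac\pi{16}.$$

For fixed real $\lambda$, the summands of $\lambda\bar r\Xi$ are martingale differences of size $O(h\bar r)=o(1)$. The conditional variances of the numerators are at most 1. They are uniformly $1-o(1)$ for $k\ge\tau/h^2$, for every fixed $\tau>0$. Successive conditioning gives

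$$\ln\mathsf Ee^{\lambda\bar r\Xi}=(\lambda^2V_T/2+o(1))\,\bar r^2 .$$

If $r\to t\rho$, then $\Xi$ is therefore asymptotically normal with mean zero and variance $V_T$. If $r\to\infty$, the Gärtner–Ellis theorem [3] gives, for every fixed $b>0$,

$$\ln\Pr\{\Xi\le-br\}=-\big(b^2/(2V_T)+o(1)\big)r^2 .$$

*The growth stage.* Suppose that $F$ holds, that (5) holds for all $k\le K$, and that $r+\Xi\ge\gamma\bar r$. We show that $x_k\ge40$ for some $k\in[k_1,K]$.

For large $T$, (10) gives $s_{k_1}\ge\frac12\gamma\bar Ne^{2m\sqrt T}\ge3\mu_{k_1}$. Let $\hat s_k=s_k-M_k$. Assume that $\hat s_j$ is nondecreasing and $\hat s_j\ge2\mu_j$ for $k_1\le j\le k$, which is true for $k=k_1$. Using (9), we get

$$s_k\ge\hat s_k/2,\qquad s_k^*=O(\hat s_k),\qquad h\bar r\le a_k\hat s_k .$$

So the right side of (5) is $o(a_ks_k)$. If $a_ks_k>50$, then $x_k\ge40$, as required. Otherwise we use $\Theta(x)\ge x/100$ on $[0,50]$ and obtain $\theta_k\ge a_k\hat s_k/300$. For large $T$ we have $ka_k\ge300$, and hence

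$$\frac{\hat s_{k+1}}{\hat s_k}\ge1+\frac{a_k}{300}\ge1+\frac1k\ge\frac{\mu_{k+1}}{\mu_k}.$$

The assumption thus passes to $k+1$. This cannot continue up to $K$. Indeed, $\sum_{k_1\le k<K}a_k=(2000+o(1))\ln n$ would give $s_K\ge n^6$, whereas $s_K\le N+K=O(n)$.

Symmetrically, $r+\Xi\le-\gamma\bar r$ leads to $x_k\le-40$. Apply Lemma 1 at the first $k\ge k_1$ with $x_k\ge40$, or with $x_k\le-40$, respectively. Its failure probability is negligible because $h\bar r\to0$. We conclude that

$$\Pr\{\Xi\le-r-\gamma\bar r\}-\Delta\le\Pr(\mathcal R)\le1-\Pr(\mathcal S)\le\Pr\{\Xi\le-r+\gamma\bar r\}+\Delta,$$

where $\Delta$ is $2e^{-c_0A^2\bar r^2}$ plus a negligible term.

Let $n\to\infty$, then $T\to\infty$, and finally $A\to\infty$ and $\gamma\to0$. For $r\to t\rho$, both probabilities tend to $\Phi(-4t\rho/\sqrt\pi)$. For $r\to\infty$, both logarithms are $-(8/\pi+o(1))r^2$. It remains to use (8). ∎

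## 6. The case of large κ

In this case we produce reversal by an unbroken series of mistakes after a short wait.

*Proof of Theorem 3.* The second inequality follows from (1). For the first, it suffices to prove it eventually along every sequence of committees with $\bar\beta\to0$ and $\kappa\to\infty$. Since $\kappa\le r^2\le t^2B^2$, both $r$ and $B$ tend to infinity. Moreover,

$$N=r^2/\kappa=o(r^2),\qquad r^2=o(NB^2),\qquad NB^2=o(n). \tag{11}$$

As $N\ge1$, there is an integer $k_0\ge0$ with $b=(k_0+\frac12)/N\in[\frac16,\frac12]$. Let $k_1=\lceil LN\rceil$, where $L$ is a large absolute constant, and fix $\gamma\in(0,1)$.

Call a time $k\le k_1$ *bad* if $|(D_k,\beta)|>\gamma NB^2$ or $|M^\circ_k|>NB$. The drift of $(D_k,\beta)$ is at most $B$ per step in modulus. By (3), a bad time occurs with probability at most $4e^{-c'NB^2}$, where $c'=c'(\gamma,L)>0$. This is negligible by (11).

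For $k\le k_1$ we always have $\|w_k\|_\infty\le(t+k)/(l_k\sqrt n)\le\sqrt{(k+1)/n}$. By (11), Lemma 2(b) applies at each of these steps. If $k\ge k_0$ is not bad and all decisions at times $k_0,\dots,k-1$ were wrong, then (6) and (4) give

$$x_k\le\frac{h\,((1+\gamma)N+2k_0-k)_+}{\sqrt{k+1}}.$$

By successive conditioning, the probability that either a bad time occurs or all decisions at times $k_0,\dots,k_1-1$ are wrong is at least

$$c_\gamma^{k_1}\exp\Big(-\frac{1+\gamma}2\,h^2\sum_{k\ge k_0}\frac{((1+\gamma)N+2k_0-k)_+^2}{k+1}\Big).$$

Here $c_\gamma^{k_1}=e^{-o(r^2)}$. The summand is convex in $k$, so the sum is at most the integral from $k_0-\frac12$, which equals

$$N^2\int_b^\infty(1+\gamma+2b-y)_+^2\,\frac{dy}y .$$

After such a series of mistakes with no bad time, $(W_{k_1},\beta)\le(3-L)NB^2$. Also $|W_{k_1}|=O(\sqrt{Nn})$ by (4) and (11). Since $NB^2/\sqrt{Nn}=\sqrt\kappa$, we get $x_{k_1}\to-\infty$. As $k_1h^2\ge\kappa\ge1$, Lemma 1 gives reversal with conditional probability at least $1/2$, once $L$ is large enough.

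Letting $\gamma\to0$, we obtain $\Pr(\mathcal R)\ge e^{-(J(b)+o(1))r^2/2}$, where

$$J(b)=\int_0^1\frac{(1+b)^3(1-u)^2}{b+(1+b)u}\,du=(1+2b)^2\ln\Big(2+\frac1b\Big)-\frac{(1+b)(3+5b)}2 .$$

The function $J$ is convex, because $x^3/y$ is convex for $x,y>0$. Since $J(1/6)<1.47$ and $J(1/2)<1.43$, we have $J(b)<1.47<3/2$. ∎

## 7. The intermediate case

It remains to show that no finite value of $\kappa$ gives an exponent above $16/\pi$. For $-1\le v\le\theta$ and $|\theta|<1$, let

$$I(v,\theta)=\frac{1+v}2\ln\frac{1+v}{1+\theta}+\frac{1-v}2\ln\frac{1-v}{1-\theta},$$

and let $I(v,\theta)=0$ for $v>\theta$. This is the entropy cost of lowering the mean of a random sign from $\theta$ to at most $v$.

**Lemma 4** *For all $\kappa,\gamma>0$ there are $\tau_0>0$, $T>\max(1,\tau_0)$ and a continuous piecewise $C^1$ function $U$ on $[\tau_0,T]$ such that $U'>-1$, $U(\tau_0)\ge\kappa+\tau_0$, $U(T)\le-50\sqrt T$, and*

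$$\int_{\tau_0}^TI\big(U',\Theta(U/\sqrt\tau)\big)\,d\tau\le\frac8\pi\kappa^2+\gamma .$$

*Proof.* We first bound $I$. Let $x>0$, $\xi=mx$ and $\theta=\Theta(x)=\tanh\lambda$. Pólya's inequality [12] states that $\Theta(x)^2\le1-e^{-2x^2/\pi}$. In terms of $f(\lambda)=\sqrt{2\ln\cosh\lambda}$, it says that $f(\lambda)\le\xi$.

We have $ff'=\tanh$ and $\tanh\le f\le\sinh$ on $(0,\infty)$. Hence $ff''=\cosh^{-2}-f'^2\le0$, and $f$ is concave. For $v=\tanh\lambda_1\in[0,\theta]$, concavity gives

$$2I(v,\theta)=f(\lambda)^2-f(\lambda_1)^2-2v(\lambda-\lambda_1)\le(f(\lambda)-f(\lambda_1))^2 .$$

Therefore

$$2I(v,\theta)\le(\xi-v)^2\qquad\text{for all }v\ge0. \tag{12}$$

For $-1\le v\le0$, the power series of the entropy gives

$$2I(v,\theta)\le v^2(1+v^2)+2|v|\lambda+2\ln\cosh\lambda.$$

Differentiation shows that $\ln\cosh\lambda\ge\sqrt{1+\lambda^2}-1$, so $\lambda\le\xi\sqrt{1+\xi^2/4}$. Thus, for any $G\ge1$,

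$$2I(v,\theta)\le(\xi-Gv)^2\qquad\text{if }-1\le v\le0\text{ and }\max(v^2,\xi^2/4)\le G^2-1. \tag{13}$$

Now we construct the path. Put

$$\chi=m^2\kappa,\quad G=\sqrt{1+5\chi/2},\quad d=\frac{G-1}2,\quad y_0=\frac dG<\frac12,\quad u(y)=(1+2y)e^{-y}.$$

For $y\ge y_0$ define $U$ and $\tau$ by

$$U=\kappa u(y),\qquad 2m\sqrt\tau=\ell(y)=\begin{cases}y+d,&y\le1/2,\\ Gy,&y\ge1/2.\end{cases}$$

Along this curve, with $x=U/\sqrt\tau$,

$$\xi=\frac{2\chi u}\ell,\qquad v=\frac{dU}{d\tau}=\frac{2\chi u'}{\ell\ell'},\qquad d\tau=\frac{\ell\ell'}{2m^2}\,dy .$$

For $y<1/2$ we have $v\ge0$, and (12) applies. For $y>1/2$ we have

$$0\le-v=\frac{2\chi}{G^2}\Big(2-\frac1y\Big)e^{-y}\le\frac\chi{G^2}<\frac25,\qquad\xi\le\frac{8e^{-1/2}\chi}G\le\frac{2(G^2-1)}G,$$

so (13) applies. In both cases $2I\le(2\chi/\ell)^2(u-u')^2$. Since $u-u'=4ye^{-y}$ and $\ell'/\ell\le1/y$, the cost of the whole curve is at most

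$$16m^2\kappa^2\int_0^\infty ye^{-2y}\,dy=4m^2\kappa^2=\frac8\pi\kappa^2 .$$

The initial condition, at $y=y_0$, reads $4\chi(u(y_0)-1)\ge(y_0+d)^2$. On $[0,\frac12]$ we have $e^y\le1+y+0.6y^2$, which implies $u(y)-1\ge y/(1+3y)$. As $\chi=1.6\,d(1+d)$, it suffices that $1.6(1+2d)^2\ge(1+d)(1+5d)$. This holds coefficient by coefficient.

Finally, stop the curve at a point where $\tau>1$ and $U=U_1>0$ is small. Descend with slope $-1/2$ to $-U_1$, at a cost $O(U_1)\le\gamma$. Then follow $U'=\Theta(U/\sqrt\tau)$, which costs nothing. While $|U|\le50\sqrt\tau$, we have $|U|'\ge|U|/(100\sqrt\tau)$. So $|U|$ grows exponentially in $\sqrt\tau$, and $U$ reaches $-50\sqrt\tau$ in finite time. ∎

*Proof of Theorem 1.* By (8), $r\to\infty$, and we must show that $\ln\Pr(\mathcal R)\ge-(8/\pi+o(1))r^2$. Passing to subsequences, we may assume that $\kappa$ has a limit $\kappa_0\in[0,\infty]$. The cases $\kappa_0=0$ and $\kappa_0=\infty$ are covered by Theorems 2 and 3. Let $0<\kappa_0<\infty$, so that $h\to0$.

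Take $U$ from Lemma 4 for $\kappa_0$ and $\gamma$, and fix $\nu\in(0,1)$. Put $k_0=\lceil\tau_0/h^2\rceil$ and $k_1=\lfloor T/h^2\rfloor$. For $k_0\le k\le k_1$ let

$$U_k=U(h^2k),\qquad\bar\theta_k=\Theta\Big(\frac{U_k+2\nu}{h\sqrt k}\Big).$$

In this range the right side of (5) is uniformly $o(1)$, because $s_k^*\le N+k$. Hence, for large $n$, inequality (5) together with $h^2s_k\le U_k+\nu$ implies $\theta_k\le\bar\theta_k$.

Using one uniform random variable at each step, couple the process with independent signs $\bar\varepsilon_k$ of means $\bar\theta_k$, so that $\varepsilon_k\le\bar\varepsilon_k$ whenever $\theta_k\le\bar\theta_k$. Let $F$ be the event that

$$h^2\sum_{k_0\le j<k}\bar\varepsilon_j\le U_k-U(\tau_0)+\nu/2\qquad\text{for all }k_0\le k\le k_1 .$$

We always have $h^2s_{k_0}\le\kappa+h^2k_0\le U(\tau_0)+\nu/2$ for large $n$. If $F$ and (5) hold, induction gives $h^2s_k\le U_k+\nu$ throughout, and so $x_{k_1}\le-40$. By Lemmas 1 and 3, $\Pr(\mathcal R)$ is at least $\frac12\Pr(F)$ minus a negligible term.

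Now change the means of the independent signs to $\min(U'(h^2k),\bar\theta_k)$, with right derivatives at corners. Under the new law $F$ has probability tending to 1, by Kolmogorov's maximal inequality. The logarithm of the likelihood ratio has mean $\sum_kI(U'(h^2k),\bar\theta_k)$ and variance $O(h^{-2})$. By Chebyshev's inequality,

$$\ln\Pr(F)\ge-h^{-2}\Big(\int_{\tau_0}^TI\Big(U',\Theta\Big(\frac{U+2\nu}{\sqrt\tau}\Big)\Big)d\tau+o(1)\Big).$$

Let $\nu\to0$ and then $\gamma\to0$. Since $h^{-2}\kappa^2=r^2$, Lemma 4 completes the proof. ∎
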